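# Non-stationary Stochastic Convex Optimization under $L_1$ Variation: Minimax Regret and the Need for Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic convex optimization when the cost function changes over time and the change is measured by its $L_1$ norm over the domain. The optimal regret in this model has been known only for strongly convex costs. We determine it, up to a logarithmic factor and in every dimension, for smooth convex costs and for Lipschitz convex costs. The rates improve the best previous upper bound polynomially and exhibit two phenomena. First, gradient descent is suboptimal in dimension two or more, however its step sizes and restarts are scheduled. Second, strong convexity does not improve the rate for smooth costs in dimension three or more. For $L_p$ variation, we show that the previous upper bound is not sharp for any finite $p$, and we determine the minimax rate under function value feedback for every $p$.

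## 1 Introduction

In many sequential learning problems the objective drifts while it is being optimized. A standard model is due to Besbes, Gur and Zeevi (2015). Convex functions $f_1,\dots,f_T$ on a domain $\mathcal X\subset\mathbb R^d$ are fixed in advance. In round $t$ the learner chooses $x_t\in\mathcal X$ and observes
$$Y_t=\nabla f_t(x_t)+\xi_t,$$
where $\xi_t$ is noise. Its regret is $\sum_t\{f_t(x_t)-\min f_t\}$. If the average of $\|f_{t+1}-f_t\|_\infty$ is at most $V$, the minimax regret is of order $TV^{1/3}$.

The supremum norm charges as much for a local change as for a global one. Chen, Wang and Wang (2019) therefore replaced it by the $L_p$ norm. For smooth and strongly convex costs they found the minimax rate $TV^{2p/(4p+d)}$. For smooth costs that are only convex, they proved the upper bound $TV^{p/(3p+d)}$ by restarting gradient descent. Both statements hold up to logarithmic factors. The second bound is sharp as $p\to\infty$, but the optimal rate was left undetermined for every finite $p$.

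This paper focuses on $p=1$, the weakest of these assumptions. The goals are to find the minimax regret without strong convexity, and to decide whether gradient descent attains it.

### 1.1 Main Results and Our Contribution

Write $\kappa=1$ for Lipschitz convex costs and $\kappa=2$ for smooth convex costs. We show that, for $1/T\le V\le1$, the minimax regret $\mathcal R_1$ under $L_1$ variation satisfies
$$c\,TV^{\frac1{3+\theta}}\le\mathcal R_1\le C\,TV^{\frac1{3+\theta}}\ln^4T,\qquad \theta=\max\Big\{\frac{d-1}{\kappa+2},\ \frac{d-2}{\kappa}\Big\}.\tag{1}$$
For smooth costs the rate is $TV^{4/(d+11)}$ when $d\le3$ and $TV^{2/(d+4)}$ when $d\ge3$. The previous upper bound was $TV^{1/(d+3)}$.

The first term in $\theta$ comes from costs shaped like a long narrow valley. Tilting the valley floor moves the minimizer far, but uses little $L_1$ variation and barely changes the gradient along the floor. The tilt is much easier to detect from the walls, where queries are expensive. The learner thus faces a trade-off between exploration and exploitation even though it observes gradients. We prove that gradient descent loses a power of $V$ for every $d\ge2$.

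For $L_p$ variation we improve the bound for smooth costs to $TV^{2p/(6p+d)}$. With function value feedback we obtain the minimax rate for all $p$ and $d$. With gradient feedback, $1<p<\infty$ and $d\ge2$, our upper and lower bounds do not match.

### 1.2 Related Literature

The closest work is Chen, Wang and Wang (2019), whose model we use. Sahu, Hogan and Wells (2026) study a related budget on gradients, for strongly convex costs. Under the supremum norm, Zhang, Yang, Jin and Zhou (2018) adapt to an unknown budget, and Liu et al. (2025) treat general convex costs with function value feedback.

Our upper bound builds on the information-theoretic analysis of Russo and Van Roy (2016), combined with minimax duality as in Bubeck, Dekel, Koren and Peres (2015). Trading regret against information additively appears in Lattimore and György (2021). Min and Russo (2023) bound non-stationary regret by the entropy of the sequence of optimal actions. Lemmas 4 and 5 below are elementary variants of the results on exploratory distributions of Bubeck and Eldan (2018) and Lattimore (2020).

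The new ingredient in the upper bound is a hierarchy of descriptions of the cost sequence, each with its own price of information, linked by chaining along thin tubes. The lower bounds use the usual division of time into blocks, with a new valley construction.

### 1.3 Organization and Notation

Section 2 formulates the problem. Section 3 constructs the policy and establishes (1). Section 4 treats $L_p$ variation and function value feedback, and Section 5 lists the remaining questions. All proofs are in the Supplementary Material, which follows Section 5.

The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a Euclidean ball. The uniform probability measure on $\mathcal X$ is $\mu$, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$. We write $f^*=\min_{\mathcal X}f$, $\delta_f=f-f^*$ and $\delta_t=\delta_{f_t}$. Shannon entropy is denoted by $H$. The positive constants $c,C$ may change from line to line and never depend on $T$ or $V$.

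## 2 Problem Formulation

Let $\mathcal X$ be a compact convex set of diameter at most one that contains $B(0,2\nu)$ for some $\nu>0$. Fix $L\ge1$.

**Definition 1** (Cost classes). The class $\mathcal F_1$ consists of convex functions $f:\mathcal X\to[-L,L]$ with a measurable choice of subgradients satisfying $|\nabla f|\le L$. The class $\mathcal F_2$ consists of those $f\in\mathcal F_1$ for which $\nabla f$ is $L$-Lipschitz and some minimizer $x^*$ satisfies $B(x^*,\nu)\subset\mathcal X$.

The smoothness and interior minimizer conditions in $\mathcal F_2$ follow Chen, Wang and Wang (2019).

**Definition 2** (Variation). Let $\kappa\in\{1,2\}$, $1\le p<\infty$ and $1\le q\le\infty$. A sequence $f_1,\dots,f_T\in\mathcal F_\kappa$ is *admissible* if
$$\Big(\frac1T\sum_{t<T}\|f_{t+1}-f_t\|_p^q\Big)^{1/q}\le V,$$
where the left side is the maximum over $t$ when $q=\infty$.

The noise vectors $\xi_t$ are independent $N(0,I_d)$. A policy chooses $x_t$ from the past observations and a random seed, and it may depend on $T$ and $V$. The minimax regret is
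$$\mathcal R_p=\inf_{\text{policies}}\ \sup_{\text{admissible sequences}}\ \mathbb E\sum_{t=1}^T\delta_t(x_t).$$
We assume throughout that $T\ge2$ and $1/T\le V\le1$. Every result holds for all $q$. The upper bounds use only $\sum_t\|f_{t+1}-f_t\|_p\le VT$, and the lower bounds use sequences that are admissible for $q=\infty$.

## 3 Minimax Regret

Section 3.1 reduces the problem to a Bayesian game, and Section 3.2 gives a strategy for that game. The bounds are stated in Section 3.3 and discussed in Section 3.4. In Sections 3.1 and 3.2 we take $p=1$ and set
$$\varepsilon=V^{1/(3+\theta)},\qquad w=\varepsilon^{1/\kappa},\qquad M=L+2\sqrt{\ln T}.$$

### 3.1 One-Bit Games

A *one-bit game* has a compact metric action space $\mathcal A$. Each admissible sequence determines continuous functions $\lambda_t:\mathcal A\to[0,2L]$ and $\psi_t:\mathcal A\to[-1,1]$. In round $t$ the player chooses $\alpha_t$ and loses $\lambda_t(\alpha_t)$. It observes only a sign $S_t\in\{-1,1\}$ with conditional mean $\psi_t(\alpha_t)$.

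A *prior* is a finitely supported distribution on admissible sequences. Under a prior, $\mathbb E_t$ and $\operatorname{Var}_t$ are conditional on $S_1,\dots,S_{t-1}$. The following facts are standard.

**Lemma 1.** (a) Suppose that for every prior some deterministic strategy has expected total loss at most $b$. Then some randomized strategy has expected total loss at most $b$ on every admissible sequence.

(b) For any prior, any deterministic strategy and any function $Z$ of the sequence,
$$\mathbb E\sum_t\operatorname{Var}_t\big(\mathbb E_t[\psi_t(\alpha_t)\mid Z]\big)\le2H(Z).$$

We use the *probe game*. Its actions are pairs $(y,y')\in\mathcal X^2$, and
$$\lambda_t(y,y')=\delta_t(y)+\delta_t(y'),\qquad \psi_t(y,y')=\frac{f_t(y')-f_t(y)}{M(|y'-y|+w)}.$$
To carry out a probe with gradient feedback, draw $x_t$ uniformly from the segment $[y,y']$ and compute
$$W_t=\frac{\langle Y_t,y'-y\rangle}{|y'-y|+w}.\tag{2}$$
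Then draw $S_t$ with mean $W_t/M$ clipped to $[-1,1]$. Short probes measure differences of $f_t$ more accurately than long ones.

### 3.2 The Multiscale Anchor Algorithm

#### 3.2.1 Anchors and Records

The $L_1$ budget controls the drift at a typical point. We therefore describe the costs through their values at a small number of typical points, called *anchors*.

**Lemma 2.** Let $0<u\le\ell\le1$, and let $\omega\ge0$ be bounded and measurable. Put $n=\lceil C\ln(e/u)/(\ell u^{d-1})\rceil$ for a suitable $C$. There is a set $A\subset\mathcal X$ of at most $n$ points such that:

1. every segment of length $\ell$ in $\mathcal X$ passes within distance $u$ of $A$;
2. $\sum_{a\in A}\omega(a)\le2n\|\omega\|_1$.

Define lengths and widths by
$$\ell_j=2^jw,\qquad u_j=(\varepsilon\ell_j^2)^{1/(\kappa+2)},\qquad 0\le j\le J=\lfloor\log_2(1/w)\rfloor.\tag{3}$$
Then $u_0=w$, $w\le u_j\le\ell_j\le1$ and $u_{j+1}\le2u_j$. Given a prior, put $f_0=0$ and $\omega=\mathbb E\sum_{t=1}^T|f_t-f_{t-1}|$. Let $A_j$ be the set given by Lemma 2 for $(\ell_j,u_j,\omega)$, and let $A_{J+1}=\emptyset$.

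For each anchor $a$, start from $v_0(a)=0$. Keep $v_t(a)=v_{t-1}(a)$ if this value is within $\varepsilon$ of $f_t(a)$. Otherwise *update* it to a multiple of $\varepsilon$ nearest to $f_t(a)$. The *record* at scale $j$ is
$$Z_j=\big(v_t(a):t\le T,\ a\in A_j\cup A_{j+1}\big).$$
The player does not observe the records. They are the quantities about which it gathers information.

#### 3.2.2 The Algorithm

In round $t$, write $\|X\|=(\mathbb E_tX^2)^{1/2}$ for a random variable $X$, and define
$$R=\mathbb E_t\delta_t,\qquad h_j=\mathbb E_t[f_t\mid Z_j]-\mathbb E_tf_t.$$
The score of a probe is
$$Q_t(y,y')=R(y)+R(y')-\sum_{j=0}^J\frac{\ell_j^2}{\varepsilon}\cdot\frac{\|h_j(y)-h_j(y')\|^2}{(|y-y'|+w)^2}.\tag{4}$$
Thus information about $Z_j$ is rewarded in proportion to $\ell_j^2/\varepsilon$. Coarse records earn a larger reward, but they have fewer anchors and hence less entropy.

> **Algorithm 1** (Multiscale anchor strategy).
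>
> **Input:** $T$, $V$ and a prior.
>
> 1. Construct the anchors $A_j$ and define the records $Z_j$.
> 2. For $t=1,\dots,T$, play a probe minimizing $Q_t$, observe $S_t$, and update the posterior.

The main step of the analysis shows that some probe is either nearly optimal or informative enough to pay for its loss.

**Proposition 1.** For every prior, in every round, $\min Q_t\le C\varepsilon\ln^3T$.

The final policy uses no prior. It is the randomized strategy that Lemma 1(a) yields from the guarantee for Algorithm 1, carried out through (2).

### 3.3 Minimax Regret

**Theorem 1** (Minimax upper bound). For $\kappa\in\{1,2\}$ and every $d\ge1$,
$$\mathcal R_1\le C\,TV^{1/(3+\theta)}\ln^4T.$$

The next theorem shows that the exponent cannot be improved. We state it for general $p$.

**Theorem 2** (Minimax lower bound). For $\kappa\in\{1,2\}$, $d\ge1$ and $1\le p<\infty$,
$$\mathcal R_p\ge c\,TV^{1/(3+\theta_p)},\qquad \theta_p=\max\Big\{\frac{d-1}{(\kappa+2)p},\ \frac{d/p-2}{\kappa}\Big\}.$$

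Since $\theta_1=\theta$, the two theorems give (1).

Call a policy *coordinatewise* if each coordinate of $x_t$ is a function of the seed and of the same coordinate of the past observations. When $\mathcal X$ is a box, this includes projected stochastic gradient descent with any predetermined step sizes, momentum, averaging and restarts.

**Theorem 3** (Coordinatewise policies). Every coordinatewise policy has worst-case regret at least
$$c\,TV^{1/(3+(d-1)/(\kappa p))}.$$

### 3.4 Discussion

The rates display two phenomena that are absent under the supremum norm.

- **Need for exploration.** For $d\ge2$ we have $(d-1)/\kappa>\theta$. Hence, under $L_1$ variation, every coordinatewise policy loses a power of $V$. To locate the minimizer along a valley at the optimal rate, a policy must use gradients across the valley.

- **No gain from strong convexity.** For smooth costs and $d\ge3$, the rate $TV^{2/(d+4)}$ equals the strongly convex rate. A similar collapse occurs for Lipschitz costs and $d\ge3$. There the lower bound holds even if all past costs are revealed, so noisy gradients give the same exponent as full information.

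The table lists the exponent of $V$ for $p=1$. A larger exponent means smaller regret.

| Costs | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Smooth convex, previous upper bound | $1/4$ | $1/5$ | $1/(d+3)$ |
| Smooth convex, minimax (new) | $1/3$ | $4/13$ | $2/(d+4)$ |
| Lipschitz convex, minimax (new) | $1/3$ | $3/10$ | $1/(d+1)$ |
| Smooth strongly convex, minimax (known) | $2/5$ | $1/3$ | $2/(d+4)$ |

## 4 $L_p$ Variation and Function Value Feedback

Since $\|\cdot\|_1\le\|\cdot\|_p$, Theorem 1 also bounds $\mathcal R_p$. With Theorem 2, this gives the rate $TV^{1/3}$ for $d=1$ and every $p$. The following bound is better when $d\ge2$ and $p$ is large.

**Theorem 4** ($L_p$ upper bound). Projected stochastic gradient descent with constant step size $V^{\kappa p/(3\kappa p+d)}$ has regret at most $C\,TV^{\kappa p/(3\kappa p+d)}$.

For smooth costs the exponent is $2p/(6p+d)>p/(3p+d)$. The previous upper bound is therefore not sharp for any finite $p$, in any dimension.

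Now suppose the learner observes only $f_t(x_t)$ plus independent $N(0,1)$ noise. Let $\mathcal R_p^{\rm val}$ be the corresponding minimax regret.

**Theorem 5** (Function value feedback). For $\kappa\in\{1,2\}$, $d\ge1$ and $1\le p<\infty$,
$$c\,TV^{\kappa p/(3\kappa p+d)}\le\mathcal R_p^{\rm val}\le C\,TV^{\kappa p/(3\kappa p+d)}\ln^2T.$$

For $\kappa=2$ this is the rate that Chen, Wang and Wang (2019) obtained under strong convexity. With function values, that assumption can thus be dropped for all $p$ and $d$.

## 5 Discussion

We have determined the minimax regret for general convex costs under $L_1$ variation, for both kinds of feedback and up to logarithmic factors. Three questions remain.

The first is the exponent for gradient feedback when $1<p<\infty$ and $d\ge2$. The second concerns computation. The policies of Theorems 1 and 5 are obtained by duality and are not claimed to be efficient, and our constants grow at least exponentially with $d$. The third is adaptation, since our policies use $V$ to set their amount of exploration.

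## Supplementary Material: Proofs

For $x\in\mathcal X$ and $r\le1$, the set $B(x,r)\cap\mathcal X$ contains $x+r(\mathcal X-x)$. Hence
$$\mu(B(x,r))\ge r^d.\tag{5}$$
By packing, $\mathcal X$ has an $r$-net of at most $(2/r)^d$ points.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Deterministic strategies form the compact space $\mathcal A^{2^T-1}$, and the expected loss on each sequence is continuous on it. The probability measures on this space form a weakly compact convex set. The expected loss is continuous and affine in such a measure, and affine in the prior. The minimax theorem of Fan (1953) allows the minimum and the supremum to be exchanged under these conditions, with no topology on the priors. This proves (a).

By Pinsker's inequality, the $t$-th variance in (b) is at most twice the mutual information between $Z$ and $S_t$ given the past signs. By the chain rule, the expectations of these mutual informations sum to at most $H(Z)$. ∎

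**Proof of Lemma 2.** Fix a $(u/4)$-net with at most $(8/u)^d$ points. A segment of length at least $\ell/2$ between two net points contains at least $\ell/(2u)$ points spaced $u$ apart. By (5), its $(u/2)$-neighborhood has measure at least $2^{-d-1}\ell u^{d-1}$.

Draw $n$ independent points from $\mu$. The probability that they miss one of these neighborhoods is at most
$$(8/u)^{2d}\exp(-2^{-d-1}n\ell u^{d-1})<1/2.$$
By Markov's inequality, property 2 fails with probability at most $1/2$. So some draw meets all the neighborhoods and has property 2. Property 1 follows by moving the endpoints of a given segment to the net. ∎

### A.2 Three Facts about Convex Functions

**Lemma 3.** Let $f\in\mathcal F_\kappa$, $x,y\in\mathcal X$ and $w>0$.

(a) $\delta_f(y)\le C(\delta_f(x)+|x-y|^\kappa)$.

(b) If $|x-y|\le2w$, then $(f(x)-f(y))^2\le Cw^\kappa(\delta_f(x)+w^\kappa)$.

**Proof.** For $\kappa=1$, both claims follow from the Lipschitz property. Let $\kappa=2$. If $\nabla f(x)\ne0$, put $v=x^*-\nu\nabla f(x)/|\nabla f(x)|\in\mathcal X$. Convexity gives $\langle\nabla f(x),v-x\rangle\le-\nu|\nabla f(x)|$. Hence, for $s\in[0,1]$,
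$$f^*\le f(x+s(v-x))\le f(x)-s\nu|\nabla f(x)|+Ls^2/2.$$
Taking $s=\nu|\nabla f(x)|/L$ yields $|\nabla f(x)|^2\le2L\delta_f(x)/\nu^2$. Therefore
$$|f(x)-f(y)|\le C\sqrt{\delta_f(x)}\,|x-y|+L|x-y|^2,$$
which implies both claims. ∎

In the next two lemmas, all convex functions are continuous on $\mathcal X$.

**Lemma 4.** Let $F$ be convex with $\min F=0$, let $\eta>0$, and put $K=\{F\le\eta\}$. There is a set $U$ with $K\subset U\subset\mathcal X$, depending only on $F$ and $\eta$, such that every convex $G$ with $\min G\le-\eta$ satisfies
$$\mu\big\{y\in U:|G(y)-F(y)|\ge(F(y)+\eta)/4\big\}\ge\tfrac12\,256^{-d}\mu(U).$$

**Proof.** Translate so that $F(0)=0$. The symmetric convex body $D=K-K$ contains $K$ and defines a norm $\|\cdot\|_D$. Put $U=\mathcal X\cap4D$. The inequality $\operatorname{vol}(K-K)\le\binom{2d}{d}\operatorname{vol}(K)$ of Rogers and Shephard (1957) gives $\mu(U)\le16^d\mu(K)$.

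On $K/8$ we have $F\le\eta/8$. If $G>\eta/2$ on at least half of $K/8$, those points prove the claim. Otherwise the set $E=\{x\in K/8:G(x)\le\eta/2\}$ has measure at least $8^{-d}\mu(K)/2$.

Choose $z$ with $G(z)\le-\eta$, and put $s=\min\{1/2,\ 3/\|z\|_D\}$. For $x\in E$, the point $y=(1-s)x+sz$ lies in $U$. There are two cases.

- If $s=1/2$, then $G(y)\le-\eta/4$.
- If $s<1/2$, then $\|y\|_D\ge2$. Hence $F(y)>\eta$, while $G(y)\le\eta/2$.

In both cases $F(y)-G(y)\ge(F(y)+\eta)/4$. These points $y$ have measure at least $2^{-d}\mu(E)$, which proves the claim. ∎

**Lemma 5.** Let $F$ be convex with $\min F=0$. Let $G\ge-2L$ be a random convex function with finitely many possible values. Suppose that, for some $\beta,\eta>0$,
$$\mathbb E(G(x)-F(x))^2\le\beta(F(x)+\eta)\quad\text{for all }x.$$
Then $\mathbb E[-\min G]\le\eta+C\beta\ln(2+1/\eta)$.

**Proof.** For $i\ge0$, let $\eta_i=2^i\eta$, and let $U_i$ be the corresponding set in Lemma 4. That lemma gives
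$$c\,\eta_i\,\mathbf 1\{\min G\le-\eta_i\}\le\frac1{\mu(U_i)}\int_{U_i}\frac{(G-F)^2}{F+\eta_i}\,d\mu.$$
The right side has expectation at most $\beta$. Also,
$$\mathbb E[-\min G]\le\eta+\sum_{i\ge0}\eta_i\,\mathbb P(\min G\le-\eta_i).$$
Each term of the sum is at most $C\beta$, and the terms with $\eta_i>2L$ vanish. ∎

### A.3 Proof of Proposition 1

Fix a round. If some probe has $Q_t\le0$, there is nothing to prove. Otherwise (4) gives, for all $j,y,y'$,
$$\|h_j(y)-h_j(y')\|^2\le\varepsilon\,(R(y)+R(y'))\,\frac{(|y-y'|+w)^2}{\ell_j^2}.\tag{6}$$
Put $h=f_t-\mathbb E_tf_t$. We first show that, for all $x,y\in\mathcal X$,
$$\|h(x)-h(y)\|^2\le C\varepsilon\,(R(x)+R(y)+\varepsilon)\ln^2T.\tag{7}$$
Fix $x,y$. Set $\rho=R(x)+R(y)+\varepsilon$ and $\sigma=\sqrt{\varepsilon\rho}$, so that $\sigma\ge\varepsilon$. By convexity, $R\le\rho$ on $[x,y]$.

*Step 1: short distances.* If $|x-a|\le2w$, Lemma 3(b) and $w^\kappa=\varepsilon$ give
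$$\|h(x)-h(a)\|\le\|f_t(x)-f_t(a)\|\le C\sigma.\tag{8}$$
The same holds with $y$ in place of $x$. This proves (7) when $|x-y|\le w$, so assume from now on that $|x-y|>w$.

*Step 2: linking two anchors.* Let $a,a'\in A_j\cup A_{j+1}$. Suppose there are $b,b'\in[x,y]$ with
$$|a-b|\le2u_j,\qquad|a'-b'|\le2u_j,\qquad|b-b'|\le2\ell_j.$$
Lemma 3(a) gives $R(a)\le C(\rho+u_j^\kappa)$. By (6) and (3),
$$\|h_j(a)-h_j(b)\|^2\le C\varepsilon(\rho+u_j^\kappa)\frac{u_j^2}{\ell_j^2}\le C\varepsilon(\rho+\varepsilon)\le C\sigma^2.$$
The same bound holds for $a',b'$. Inequality (6) also gives $\|h_j(b)-h_j(b')\|\le C\sigma$.

The record $Z_j$ determines $f_t(a)$ and $f_t(a')$ to within $\varepsilon$. Thus $|h-h_j|\le2\varepsilon$ at both anchors. Adding these bounds yields
$$\|h(a)-h(a')\|\le C\sigma.\tag{9}$$

*Step 3: chaining.* Choose $k\le J$ with $\ell_k\le|x-y|<2\ell_k$. For each $j\le k$, the subsegment of $[x,y]$ of length $\ell_j$ starting at $x$ passes within $u_j$ of some $a_j\in A_j$. Choose $a_j'$ in the same way, starting at $y$. Consider the chain
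$$x,\ a_0,\ a_1,\dots,a_k,\ a_k',\dots,a_1',\ a_0',\ y.$$
The first and last links satisfy (8), since $\ell_0+u_0=2w$. Every other link meets the conditions of Step 2 and so satisfies (9). There are at most $C\ln T$ links, because $w\ge1/T$. This proves (7).

*Step 4: a nearly optimal point.* Let $\bar x$ minimize $R$, and put $\Delta=R(\bar x)$. Since $Q_t(\bar x,\bar x)=2\Delta$, it suffices to bound $\Delta$, and we may assume $\Delta\ge\varepsilon$. Take
$$F=R-\Delta,\qquad G=f_t-f_t(\bar x).$$
Then $G-F=h-h(\bar x)$ and $\mathbb E_t[-\min G]=\Delta$. By (7), Lemma 5 applies with $\eta=\Delta/2$ and $\beta=C\varepsilon\ln^2T$. It gives $\Delta\le\Delta/2+C\varepsilon\ln^3T$, as required. ∎

### A.4 Proof of Theorem 1

*Entropy of the records.* Fix a prior. Between consecutive updates at an anchor $a$, and between time zero and the first update, $f_t(a)$ moves by at least $\varepsilon/2$. The expected number of updates at $a$ is therefore at most $2\omega(a)/\varepsilon$. Moreover, $\|\omega\|_1\le L+VT\le CVT$. By Lemma 2, the expected number of updates in $Z_j$ is at most
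$$\frac{CVT\ln T}{\varepsilon\,\ell_ju_j^{d-1}}.$$
An update is specified by its time, anchor and value, which takes at most $C\ln T$ bits. Listing the updates, followed by an end symbol, is a prefix-free code for $Z_j$. Hence
$$H(Z_j)\le\frac{CVT\ln^2T}{\varepsilon\,\ell_ju_j^{d-1}}.\tag{10}$$

*Loss in the probe game.* Sum Proposition 1 over $t$, and apply Lemma 1(b) to each $Z_j$. By (10), the expected loss of Algorithm 1 is at most
$$C\varepsilon T\ln^3T+\sum_j\frac{2M^2\ell_j^2}{\varepsilon}H(Z_j)\le CT\ln^3T\,\Big(\varepsilon+\frac V{\varepsilon^2}\sum_j\frac{\ell_j}{u_j^{d-1}}\Big).$$
By (3), $\ell_j/u_j^{d-1}$ is a power function of $\ell_j\in[w,1]$. Its values at the two endpoints are $\varepsilon^{-(d-2)/\kappa}$ and $\varepsilon^{-(d-1)/(\kappa+2)}$, so it is at most $\varepsilon^{-\theta}$. Since $V=\varepsilon^{3+\theta}$, the loss is at most $C\varepsilon T\ln^4T$. By Lemma 1(a), one randomized strategy meets this bound on every admissible sequence.

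*Return to gradient feedback.* Carry out this strategy through (2). By convexity, the expected regret of a probe is at most its loss. Integrating subgradients along the segment shows that $W_t$ has conditional mean $M\psi_t(y,y')$.

The variable $W_t$ is the sum of a term bounded by $L$ and a centered Gaussian of variance at most one. Clipping therefore changes the mean of the sign by at most $T^{-2}$. The law of the signs and probes is then within total variation $1/T$ of its law in the probe game. The total loss is at most $2LT$, so its expectation changes by at most $2L$. ∎

### A.5 Proofs of the Lower Bounds

We prove Theorem 2, Theorem 3 and the lower bound of Theorem 5 with one construction. Here $\varepsilon\in(0,1]$ is a free parameter, $w=\varepsilon^{1/\kappa}$, and $w\le u\le\ell\le1$.

*The valley.* Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$ and $z=(x_1/\ell,\,x'/u)$. When $d=1$, read $|z'|=0$. Let $\Phi(r)=(1+r^2)^{\kappa/2}-1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $|s|\le1$, define on $\mathbb R^d$
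$$\varphi_s(x)=c_0\Big\{\varepsilon\Phi(z_1)+u^\kappa\Phi(|z'|)+c_1s\varepsilon\,z_1\chi(|z_1|)\chi(|z'|)\Big\}.$$
In the variable $z$, the Hessian of the first two terms in braces is positive definite. It is at least $c\varepsilon I$ on the support of the third term, because $u^\kappa\ge\varepsilon$. So $\varphi_s$ is strictly convex when $c_1$ is a small constant.

Its minimizer has $z'=0$ and $\Phi'(z_1)=-c_1s$, and hence lies in $B(0,\nu)$ for small $c_1$. Its derivatives of order $\kappa$ in $x$ are bounded by $Cc_0$, because $\varepsilon\le u^\kappa\le\ell^\kappa$. Thus $\varphi_s\in\mathcal F_\kappa$ when $c_0$ is a small constant.

Since $\Phi(r)\le r^2$, evaluating at $z=(-c_1s/2,0)$ gives $\varphi_s^*\le-cs^2\varepsilon$. For small $c_1$ there is also a constant $c_2>0$ such that
$$\delta_{\varphi_s}(x)\ge c_2u^\kappa\quad\text{whenever }|x'|\ge u.\tag{11}$$
For $|x'|<u$ we have $\varphi_s(x)\ge\varphi_s(x_1,0)$. Define
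$$\gamma_s(x_1)=\min\{\varphi_s(x_1,0)-\varphi_s^*,\ c_2\varepsilon\}\ge0.$$
Using $\varphi_s+\varphi_{-s}\ge0$, we obtain
$$\delta_{\varphi_s}(x)\ge\gamma_s(x_1),\qquad\gamma_s(x_1)+\gamma_{-s}(x_1)\ge cs^2\varepsilon.\tag{12}$$

*The sequence.* We will choose $\tau\ge1$ and $\varepsilon$ so that
$$V=\varepsilon(\ell u^{d-1})^{1/p}/\tau.\tag{13}$$
Then $\tau\le1/V\le T$. Divide time into blocks of length $m=\lfloor\tau\rfloor$, and give each block an independent uniform sign. In the $i$-th round of a block with sign $\pm$, use $\varphi_{\pm s_i}$, where
$$s_i=\min\{i,\ m+1-i\}/m.$$
Use $\varphi_0$ in any leftover rounds. Consecutive costs differ in $L_p$ by at most $Cc_0\varepsilon(\ell u^{d-1})^{1/p}/m$. This is at most $V$ for small $c_0$, so the sequence is admissible.

Fix one block and the signs of all other blocks. Let $r_\pm$ be the expected regret in this block under its two signs. Let $P_\pm$ be the laws of the seed and the observations through the end of the block.

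We use the Bretagnolle–Huber inequality $\int\min(dP_+,dP_-)\ge\frac12e^{-\mathrm{KL}(P_+,P_-)}$ (Tsybakov, 2009, Lemma 2.6). Together with (12) and $\sum_is_i^2\ge m/16$, it gives
$$r_++r_-\ge c\,m\varepsilon\,e^{-\mathrm{KL}(P_+,P_-)}.\tag{14}$$
It now suffices to show that either $r_+>m\varepsilon$ or $\mathrm{KL}(P_+,P_-)\le C$. Averaging over the signs and summing over the blocks then gives regret at least $c\varepsilon T$.

*Proof of Theorem 2.* Take $u=(\varepsilon\ell^2)^{1/(\kappa+2)}$ and $\tau=\ell^2/\varepsilon^2$. Since $\chi$ is constant on $[0,1]$,
$$|\nabla\varphi_s(x)-\nabla\varphi_{-s}(x)|^2\le\frac{C\varepsilon^2}{\ell^2}+\frac{C\varepsilon^2}{u^2}\mathbf 1\{|x'|\ge u\}.$$
By (11), the expected number of queries in the block with $|x'|\ge u$ is at most $Cr_+/u^\kappa$ under $P_+$. If $r_+\le m\varepsilon$, the chain rule gives
$$\mathrm{KL}(P_+,P_-)\le\frac{Cm\varepsilon^2}{\ell^2}+\frac{Cm\varepsilon^3}{u^{\kappa+2}}\le C.$$
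For $\ell=1$, equation (13) reads $V=\varepsilon^{3+(d-1)/((\kappa+2)p)}$. For $\ell=w$, it reads $V=\varepsilon^{3+(d/p-2)/\kappa}$. These two choices prove the theorem.

When $\kappa=1$ and $\ell=w$, the blocks have length one, so the past costs say nothing about the current sign. This justifies the full-information claim in Section 3.4. ∎

*Proof of Theorem 3.* Take $\ell=1$, $u=w$ and $\tau=\varepsilon^{-2}$, so that $V=\varepsilon^{3+(d-1)/(\kappa p)}$. The function $\gamma_s$ depends only on the first coordinate. Hence (14) remains valid when $P_\pm$ are the laws of the seed and the first coordinates of the observations.

Given the past of these variables, the first coordinate of the next query is known, and so is $\partial_1\varphi_0$ at that query. Under either sign, the first coordinate of the next observation is a mixture of unit-variance Gaussians with means within $C\varepsilon$ of this known value. By joint convexity of the divergence, each round of the block contributes at most $C\varepsilon^2$. Hence $\mathrm{KL}(P_+,P_-)\le C$. ∎

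*Proof of the lower bound in Theorem 5.* Take $\ell=u=w$ and $\tau=\varepsilon^{-2}$, so that $V=\varepsilon^{3+d/(\kappa p)}$. Since $|\varphi_s-\varphi_{-s}|\le C\varepsilon$, we have $\mathrm{KL}(P_+,P_-)\le Cm\varepsilon^2\le C$. ∎

### A.6 Proofs of the Upper Bounds in Theorems 4 and 5

Here $\varepsilon$ is defined by $V=\varepsilon^{3+d/(\kappa p)}$. Note that $\varepsilon^2T\ge VT\ge1$.

**Lemma 6.** For every admissible sequence there are points $z_1,\dots,z_T$ in a fixed $\varepsilon$-net of $\mathcal X$ with $\delta_t(z_t)\le C\varepsilon$, such that $(z_t)$ consists of at most $C\varepsilon^2T$ constant phases.

**Proof.** Start a phase at time $s$, and put $K=\{\delta_s\le\varepsilon\}$. By Lemma 3(a) and (5), $\mu(K)\ge c\varepsilon^{d/\kappa}$. Continue the phase while
$$\|f_t-f_s\|_p<c_3\varepsilon^{1+d/(\kappa p)},$$
where $c_3$ is a small constant. The variation budget allows at most $1+C\varepsilon^2T$ phases.

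Let $t$ lie in the phase. Lemma 4 with $F=\delta_s$, $G=f_t-f_s^*$ and $\eta=\varepsilon$ shows that $f_t^*>f_s^*-\varepsilon$, since otherwise $\|f_t-f_s\|_p\ge c\varepsilon\mu(K)^{1/p}$. By the inequalities of Jensen and Hölder, the centroid $z$ of $K$ satisfies
$$f_t(z)\le f_s^*+\varepsilon+\mu(K)^{-1/p}\|f_t-f_s\|_p\le f_s^*+2\varepsilon.$$
Use the net point nearest to $z$ throughout the phase. ∎

**Proof of Theorem 4.** As in Zinkevich (2003), nonexpansiveness of the projection gives
$$2\varepsilon\,\mathbb E[f_t(x_t)-f_t(z_t)]\le\mathbb E|x_t-z_t|^2-\mathbb E|x_{t+1}-z_t|^2+\varepsilon^2(L^2+d).$$
The squared distances telescope to at most one in each phase. Lemma 6 then bounds the regret by $C\varepsilon T$. ∎

**Proof of the upper bound in Theorem 5.** Use the one-bit game with $\mathcal A=\mathcal X$, $\lambda_t=\delta_t$ and $\psi_t=f_t/M$. It is simulated by clipping the observed value, as in Section A.4. Fix a prior, and let $Z=(z_1,\dots,z_T)$. By Lemma 6, $H(Z)\le C\varepsilon^2T\ln T$.

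In round $t$, put $R=\mathbb E_t\delta_t$, $\Delta=\min R$, and
$$F=R-\Delta,\qquad G=\mathbb E_t[f_t\mid Z]-\min\mathbb E_tf_t.$$
Then $\mathbb E_t(G(x)-F(x))^2=\operatorname{Var}_t(\mathbb E_t[f_t(x)\mid Z])$. Evaluating $G$ at $z_t$ shows that $\mathbb E_t[-\min G]\ge\Delta-C\varepsilon$.

Play a point minimizing $R(x)-\varepsilon^{-1}\mathbb E_t(G(x)-F(x))^2$. The minimum is at most $\Delta$. If it is positive and $\Delta\ge\varepsilon$, Lemma 5 applies with $\beta=2\varepsilon$ and $\eta=\Delta/2$, and gives $\Delta\le C\varepsilon\ln T$. So the minimum is always at most $C\varepsilon\ln T$.

By Lemma 1(b), the expected total loss is at most
$$C\varepsilon T\ln T+2M^2H(Z)/\varepsilon\le C\varepsilon T\ln^2T.$$
Lemma 1(a) completes the proof. ∎

## References

Besbes, O., Gur, Y. and Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research*, 63(5).

Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

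Bubeck, S. and Eldan, R. (2018). Exploratory distributions for convex functions. *Mathematical Statistics and Learning*, 1.

Chen, X., Wang, Y. and Wang, Y.-X. (2019). Nonstationary stochastic optimization under $L_{p,q}$-variation measures. *Operations Research*, 67(6).

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39.

Lattimore, T. (2020). Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2.

Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. *COLT*.

Liu, X., Baudry, D., Zimmert, J., Rebeschini, P. and Akhavan, A. (2025). Non-stationary bandit convex optimization: a comprehensive study. arXiv preprint.

Min, S. and Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. *ICML*.

Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body. *Archiv der Mathematik*, 8.

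Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

Sahu, S., Hogan, C. J. and Wells, M. T. (2026). On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, L., Yang, T., Jin, R. and Zhou, Z.-H. (2018). Dynamic regret of strongly adaptive methods. *ICML*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
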